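\documentclass[review]{elsarticle}
\usepackage{amsmath,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[plain]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Correcting integer matrix products in two sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $A$, $B$, and $C$ are $n\times n$ integer matrices with entries of absolute value at most $\alpha$, and that $C$ is known to agree with $AB$ in all but at most $k$ positions. Wu and Wang proved that $AB$ can then be found deterministically with $O(\sqrt{k}n^2+k^2n)$ operations on integers of magnitude $O(\alpha^2n^3)$. We give a shorter proof of this theorem. One sweep over $\lceil\sqrt{k}\rceil$ fixed strips of columns repairs every row with at most $\lceil\sqrt{k}\rceil$ errors, and the same sweep on the transposed matrices repairs the rest.
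\end{abstract}

\begin{keyword}
matrix multiplication\sep error correction\sep deterministic algorithm
\end{keyword}

\end{frontmatter}

\section{Introduction}

A claimed product $C$ of two $n\times n$ matrices $A$ and $B$ can be checked without computing $AB$. Freivalds~\cite{Freivalds77} compares $A(B\mathbf{v})$ with $C\mathbf{v}$ for a random vector $\mathbf{v}$, which costs $O(n^2)$ operations and exposes a wrong product with probability at least $1/2$. The correction problem asks for more: given that at most $k$ entries of $C$ are wrong, compute $AB$.

\medskip
G{\k{a}}sieniec et al.~\cite{GLLPT17} solved this problem over any ring in deterministic $\tilde{O}(kn^2)$ time and in randomized $\tilde{O}(n^2+kn)$ time, where $\tilde{O}$ hides polylogarithmic factors. Over the integers, deterministic bounds of $\tilde{O}(n^2+k^2n)$ and, for polynomially bounded entries, $\tilde{O}(\sqrt{k}n^2+k^2)$ are due to Kutzkov~\cite{Kutzkov13} and K\"unnemann~\cite{Kunnemann18}, respectively. Wu and Wang~\cite{WuWang24} obtained a deterministic bound without logarithmic factors, $O(\sqrt{k}n^2+k^2n)$. Their algorithm only handles integers of magnitude $O(\alpha^2n^3)$, where $\alpha$ bounds the absolute values of the input entries. Bennett et al.~\cite{BGGW25} and Graia~\cite{Graia26} have since obtained better exponents when $k$ is a power of $n$, using expander-based sparse recovery and fast rectangular matrix multiplication. These bounds carry a factor $n^{\varepsilon}$, so they do not imply that of Wu and Wang for small $k$.

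\medskip
The algorithm of Wu and Wang tests rows and columns against a Vandermonde matrix, and may miss those with more than $\sqrt{k}$ errors. It first corrects the intersections of the detected rows and columns. Two further loops then use detected rows to discover missed columns, and vice versa, with the test results updated after each correction. The analysis must show that a detected row stays detectable while it is being modified, and that an error is reached even if both its row and its column were missed.

\medskip
In this paper we prove the same theorem without pursuing the missed rows at all. We cut the columns into about $\sqrt{k}$ strips, test the detected rows once more in each strip, and recompute the pieces that fail. This repairs every row with at most $\sqrt{k}$ errors. At most $\sqrt{k}$ rows then remain wrong, so the same procedure applied to the columns finishes the job. Since the strips are disjoint, a correction never affects a later test of the same sweep, and there are no test results to keep up to date.

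\medskip
The ingredients are known. The test matrix is the certificate of~\cite{WuWang24}; see also Kimbrel and Sinha~\cite{KimbrelSinha93} for such test vectors, and Bennett et al.~\cite{BGGW24} for the connection with Reed--Solomon codes. Testing detected rows strip by strip comes from a randomized algorithm of G{\k{a}}sieniec et al.~\cite[Section~5]{GLLPT17}. A second pass on the transpose occurs in their deterministic algorithm~\cite[Section~4]{GLLPT17}, and again in~\cite{BGGW25}. Our contribution is the observation that these three devices together give the bound of Wu and Wang directly. The proof assumes only the Vandermonde determinant and Bertrand's postulate. Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} contains the algorithm and its analysis.

\section{Preliminaries}
\label{sec:pre}

Write $[n]=\{1,\dots,n\}$. For a matrix $X$, let $X_{IJ}$ be the submatrix with rows in $I$ and columns in $J$. In a subscript, $*$ stands for all indices and $i$ stands for $\{i\}$. An \textit{error} is a position at which the current matrix $C$ differs from $AB$. Arithmetic operations and comparisons on integers have unit cost, and all matrix products are evaluated by the schoolbook method. We need one standard fact.

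\begin{lemma}
\label{lem:vandermonde}
Let $p>n$ be a prime, and let $V$ be the $n\times m$ integer matrix with $V_{jl}=j^{\,l-1}\bmod p$. If a row vector $\mathbf{u}\in\mathbb{Z}^n$ has between $1$ and $m$ nonzero entries, then $\mathbf{u}V\neq\mathbf{0}$.
\end{lemma}

\begin{proof}
Let $j_1<\dots<j_s$ be the positions of the nonzero entries. The submatrix of $V$ formed by these rows and the first $s$ columns has determinant congruent to $\prod_{a<b}(j_b-j_a)\not\equiv 0\pmod p$. It is therefore invertible over $\mathbb{Q}$, and the first $s$ entries of $\mathbf{u}V$ cannot all vanish.
\qed\end{proof}

\section{Correcting the product}
\label{sec:main}

We may assume that $1\leq k\leq n^2$ and $\alpha\geq 1$. Put $m=\lceil\sqrt{k}\rceil$, so that $m\leq n$ and $\sqrt{k}\leq m\leq 2\sqrt{k}$.

\subsection{The certificate}

Bertrand's postulate provides a prime $p$ with $n<p\leq 2n$, and trial division finds it with $O(n^2)$ operations. The \textit{certificate} is the matrix $V$ of Lemma~\ref{lem:vandermonde} for this prime. It is built with $O(mn)$ operations from $V_{j1}=1$ and $V_{j,l+1}=jV_{jl}\bmod p$. For $I,J\subseteq[n]$, define
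\[
\textsc{Detect}(I,J)=\{i\in I\colon\, (AB-C)_{iJ}\,V_{J*}\neq\mathbf{0}\}.
\]

\begin{lemma}
\label{lem:detect}
Every row in $\textsc{Detect}(I,J)$ has an error in the columns $J$, and every row in $I$ with between $1$ and $m$ errors in these columns belongs to $\textsc{Detect}(I,J)$. The set can be computed with $O(mn(|I|+|J|))$ operations.
\end{lemma}

\begin{proof}
We have $(AB-C)_{iJ}V_{J*}=\mathbf{u}V$, where $\mathbf{u}$ is row $i$ of $AB-C$ with the entries outside $J$ replaced by zeros. So the first claim is immediate, and the second is Lemma~\ref{lem:vandermonde}. To compute the set, list the nonzero rows of
\begin{equation}
\label{eq:test}
A_{I*}(B_{*J}V_{J*})-C_{IJ}V_{J*}.
\end{equation}
The product in parentheses costs $O(mn|J|)$ operations, and each of the other two costs $O(mn|I|)$.
\qed\end{proof}

\subsection{The algorithm}

Partition the column indices $[n]$ into $m$ \textit{strips}, each of size at most $\lceil n/m\rceil\leq 2n/m$. Algorithm~\ref{alg:sweep} visits every strip once.

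\begin{algorithm}[H]
\begin{algorithmic}[1]
\Procedure{Sweep}{$A$, $B$, $C$}
  \State $S\gets\textsc{Detect}([n],[n])$ \label{line:rows}
  \For{each strip $J$}
    \State $R\gets\textsc{Detect}(S,J)$ \label{line:strip}
    \State $C_{RJ}\gets A_{R*}B_{*J}$ \label{line:fix}
  \EndFor
\EndProcedure
\end{algorithmic}
\caption{Repairing all rows with at most $m$ errors.}
\label{alg:sweep}
\end{algorithm}

\begin{lemma}
\label{lem:sweep}
If $C$ has at most $k$ errors, then \textsc{Sweep} creates no error, repairs every row with at most $m$ errors, and uses $O(\sqrt{k}n^2+k^2n)$ operations.
\end{lemma}

\begin{proof}
Only correct values are written into $C$. Consider an error $(i,j)$ in a row with at most $m$ errors, and let $J$ be the strip containing $j$. By Lemma~\ref{lem:detect}, we have $i\in S$, and then $i\in R$ when $J$ is visited. Thus line~\ref{line:fix} removes the error.

Every row in $S$ has an error, so $|S|\leq k$. Line~\ref{line:fix} spends $O(n|J|)=O(n^2/m)$ operations on each row in $R$ and removes at least one error from it, so this cost is incurred at most $k$ times overall. Lines~\ref{line:rows}, \ref{line:strip}, and~\ref{line:fix} therefore take
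\[
O\Bigl(mn^2+\sum_{J}mn(k+|J|)+k\cdot\frac{n^2}{m}\Bigr)=O(\sqrt{k}n^2+k^2n)
\]
operations, as there are $m=\Theta(\sqrt{k})$ strips and their sizes add up to $n$.
\qed\end{proof}

\begin{theorem}[Wu and Wang~\cite{WuWang24}]
\label{thm:main}
Let $A$, $B$, and $C$ be $n\times n$ integer matrices with entries of absolute value at most $\alpha$, and let $k$ be a given upper bound on the number of positions at which $C$ and $AB$ differ. Then $C$ can be corrected to $AB$ deterministically with $O(\sqrt{k}n^2+k^2n)$ operations, all on integers of magnitude $O(\alpha^2n^3)$.
\end{theorem}

\begin{proof}
Build $V$ and run $\textsc{Sweep}(A,B,C)$. By Lemma~\ref{lem:sweep}, a row that is still wrong had more than $m$ errors at the start. There are at most $k/m\leq m$ such rows, so every column now has at most $m$ errors. Since $(AB)^T=B^TA^T$, Lemma~\ref{lem:sweep} shows that $\textsc{Sweep}(B^T,A^T,C^T)$ turns $C^T$ into $(AB)^T$, which we transpose back. The same lemma bounds the number of operations.

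Building $V$ involves only integers of magnitude $O(n^2)$, and its entries lie in $[0,2n)$. At any time an entry of $C$ is either an input value or an entry of $AB$, so its absolute value is at most $\alpha^2n$. Hence every product and partial sum in~\eqref{eq:test} and in line~\ref{line:fix} has absolute value at most $4\alpha^2n^3$.
\qed\end{proof}

\medskip
This completes the proof. The algorithm stores $O(n^2)$ integers. The following variant, which is not needed for Theorem~\ref{thm:main}, trades memory for time. Like K\"unnemann's algorithm~\cite{Kunnemann18}, it locates errors one at a time by repeated subdivision.

\begin{remark}
\label{rmk:bisect}
If $O(\sqrt{k}n^2)$ integers may be stored, then the number of operations in Lemma~\ref{lem:sweep}, and hence in Theorem~\ref{thm:main}, can be made $O(\sqrt{k}n^2+kn\log n)$. Store the partial sums $P_j=\sum_{t\leq j}B_{*t}V_{t*}$ of $BV$ for $0\leq j\leq n$, at a cost of $O(mn)$ each. For each row $i$, compute $\mathbf{s}=(AB-C)_{i*}V=A_{i*}P_n-C_{i*}V$, again at a cost of $O(mn)$. While some entry $s_l$ of $\mathbf{s}$ is nonzero, consider
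\[
f(j)=\sum_{t\leq j}(AB-C)_{it}V_{tl}=A_{i*}(P_j)_{*l}-\sum_{t\leq j}C_{it}V_{tl}.
\]
One value of $f$ costs $O(n)$ operations, and $f(0)=0\neq f(n)$. Bisection thus finds an index $j$ with $f(j-1)=0\neq f(j)$ using $O(n\log n)$ operations, and $(i,j)$ must be an error. Compute $x=(AB-C)_{ij}$, add $x$ to $C_{ij}$, and subtract $xV_{j*}$ from $\mathbf{s}$, all with $O(n)$ operations. Each round removes an error, so there are at most $k$ rounds over all rows. Once $\mathbf{s}=\mathbf{0}$, a row that started with at most $m$ errors has none, by Lemma~\ref{lem:vandermonde}. The values remain $O(\alpha^2n^3)$ by the same estimate as above.
\end{remark}

\section{Concluding remarks}

The bound of Wu and Wang for integer matrix products with at most $k$ errors follows from two runs of a procedure with a single loop over the strips. The procedure does not have to recognize or repair a row with many errors, because such rows are too few to put many errors into any column. The term $k^2n$ comes only from testing up to $k$ rows in each of the $\lceil\sqrt{k}\rceil$ strips. Remark~\ref{rmk:bisect} replaces it by $kn\log n$ at the price of more memory.

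\end{document}
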